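# The complexity of saddle-point algorithms with blockwise subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study min-max problems whose convex or concave variable is split into two blocks, with a subgradient selected separately for each block. This is the information used by saddle-point dynamics that impose agreement on only part of the variables. For nonsmooth functions the selected vectors need not form a subgradient, and we determine what this costs. With blocks of dimensions $p\ge q\ge1$, deterministic minimization of a Lipschitz convex function to accuracy $\epsilon$ takes $q\min\{p,\epsilon^{-2}\}$ oracle calls, up to logarithmic factors. Randomized methods do not pay the factor $q$. The lower bound holds even if the oracle returns exact values and the least-norm subgradient of each block. For equal blocks and small $\epsilon$ it is quadratic in the dimension, so a deterministic method gains almost nothing over using function values alone. We also show how to choose the evaluation points so that the dynamics with Laplacian averaging converge at rate $1/\sqrt t$ under arbitrary blockwise selections.

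## I. Introduction

Distributed optimization often separates the variables into those that agents keep private and those on which they must agree. The saddle-point dynamics of Mateos-Núñez and Cortés [1] make this separation in both the convex and the concave part. They update each of the four resulting blocks along an element of its own partial subdifferential. Separating the convex part from the concave part is harmless [2]. Separating two convex blocks is not, because at a kink their subgradients may come from different supporting hyperplanes. Our aim is to find how many blockwise evaluations are needed to solve such problems, by any algorithm.

### Literature review

Three lines of work are relevant. The first concerns partial derivatives of nonsmooth functions. It is well known from coordinate descent that a blockwise minimizer need not be a minimizer [3]. Centered directional derivatives yield a subgradient for two scalar variables, but not for three [4]. Subgradients can also be obtained by lexicographic differentiation [5] or by random perturbation [6]. Our upper bounds use these last two ideas.

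The second is first-order oracle complexity. With joint subgradients in dimension $d$, the complexity is $\min\{d,\epsilon^{-2}\}$ up to logarithms, with or without randomization [7]. Determinism is known to force a dependence on the dimension in nonsmooth *nonconvex* problems [8]. Multiblock saddle-point problems are studied in [9] under smooth coupling, where the partial gradients of the coupling always fit together.

The third, and the closest, is minimization from exact function values. Protasov [10] gave a deterministic method with $O(d^2\ln d\,\ln(1/\epsilon))$ evaluations. Kerger [11] proved a deterministic lower bound of order $d^2/\ln d$ at accuracy of order $d^{-1/2}$. Further gradient-free lower bounds, including saddle-point problems, appear in [12]. From [11] we borrow affine pieces labeled by coordinates, sets of undecided slopes cut at an upper quantile, and the use of Urysohn's inequality. (We describe [11] from memory, and our proofs use none of its results.) That construction reveals one number per call, while our oracle must also reveal a subgradient in every block.

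### Statement of contributions

We determine the deterministic complexity of convex minimization with two blocks, up to logarithms, for all dimensions and all $\epsilon\le10^{-2}$. Writing $K=\min\{p,\epsilon^{-2}\}$, the answer is $qK$. The lower bound loses no logarithm when $q$ is at least a fixed power of $K$. For $p=q$ and $\epsilon=q^{-1/2}$, deterministic methods need between $cq^2$ and $Cq^2\ln q$ calls, whereas a randomized method succeeds almost surely with $Cq$ calls. Thus the quadratic barrier of derivative-free optimization persists under a much stronger oracle.

The new ingredient is an adversary that announces *decoy* slopes. Each decoy is a valid subgradient for one block, and it is completed in the other block by a slope chosen only after the algorithm stops. We then give nearly matching algorithms, which extend to saddle-point problems and to the networked dynamics of [1] without additional communication.

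## II. Preliminaries

This section collects notation and the published results that we use.

### A. Notational conventions

The Euclidean norm is $\|\cdot\|$, the closed unit ball of $\mathbb R^n$ is $\mathbb B^n$, and $\mathcal P_X$ is the projection onto $X$. The letters $c,C$ denote positive absolute constants whose values may change.

Let $f$ be convex on an open convex set, with argument $u=(u_1,u_2)$. The partial subdifferentials $\partial_{u_1}f(u)$ and $\partial_{u_2}f(u)$ are the two projections of $\partial f(u)$ [13, Thm. 23.9]. We call $g$ a *$\xi$-subgradient* of $f$ at $u$ on $X$ if
$$f(u')\ge f(u)+\langle g,u'-u\rangle-\xi\qquad\text{for all }u'\in X.$$

### B. Convex geometry

Let $P\subset\mathbb R^n$ be nonempty, compact and convex, of dimension $k$. Its uniform probability measure is $m_P$, and its normalized volume is $V(P)=\operatorname{vol}_k(P)/\operatorname{vol}_k(\mathbb B^k)$, with $V(P)=1$ if $k=0$. Let $\gamma$ be a centered Gaussian vector with covariance $I_n/n$. We use the following facts [14]–[16].

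- **(G1) Grünbaum's inequality.** Every closed halfspace containing the centroid of $P$ has $m_P$-measure at least $1/e$.
- **(G2) Brunn's theorem.** The $(k-1)$-volume of parallel sections of $P$ is a unimodal function of their offset.
- **(G3) Urysohn's inequality.** If $k\ge1$ and $\Pi$ projects onto the linear space parallel to $P$, then
$$\mathbb E\max_{\alpha\in P}\langle\alpha,\gamma\rangle\ \ge\ V(P)^{1/k}\,\mathbb E\|\Pi\gamma\|\ \ge\ V(P)^{1/k}\sqrt{2k/(\pi n)}.$$
- **(G4) Concentration.** If $F$ is 1-Lipschitz and $\delta>0$, then $\Pr\{F(\gamma)\le\mathbb EF(\gamma)-\delta\}\le e^{-n\delta^2/2}$. If $a$ is uniform on the unit sphere of $\mathbb R^k$ and $\|x\|\le1$, then $\Pr\{\langle a,x\rangle\ge\delta\}\le e^{-k\delta^2/2}$.

### C. Laplacian averaging

Let $\mathsf L_t$ be the Laplacians of a $B$-jointly connected, nondegenerate sequence of weight-balanced digraphs on $N$ vertices. Let the consensus stepsize $\sigma$ be as in [1, Prop. IV.4], so that $I-\sigma\mathsf L_t$ is doubly stochastic. That proposition gives a constant $C_u$, depending only on the network parameters, with the following property. Suppose $\mathcal D$ is closed and convex, $D_1\in\mathcal D^N$, and
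$$D_{t+1}=\mathcal P_{\mathcal D^N}\big(D_t-\sigma(\mathsf L_t\otimes I)D_t+e_t\big).$$
Then the distance $\Delta_t$ from $D_t$ to the agreement subspace satisfies
$$\sum_{t\le T}\Delta_t\le C_u\Big(\|D_1\|+\sum_{t<T}\|e_t\|\Big).\tag{1}$$

## III. Saddle-point problems with blockwise subgradients

We first recall the dynamics that motivate the question, and then formalize the information they use.

### A. Dynamics under partial agreement

Write $u=(w,D)\in X=\mathcal W\times\mathcal D^N$ and $v=(\mu,z)\in Y=\mathcal M\times\mathcal Z^N$, with all sets compact and convex. Let $X_a$ and $Y_a$ be the subsets on which the $N$ components of $D$, respectively $z$, coincide. For $\phi$ convex in $u$ and concave in $v$, the problem is
$$\phi^*=\min_{u\in X_a}\max_{v\in Y_a}\phi(u,v).$$
The *evaluation error* of $(u,v)$ is $|\phi(u,v)-\phi^*|$. On $X_a\times Y_a$ it is at most the *gap* $\max_{Y_a}\phi(u,\cdot)-\min_{X_a}\phi(\cdot,v)$.

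Let $W_t$ act as the identity on $w,\mu$ and as $(I-\sigma\mathsf L_t)\otimes I$ on $D,z$. The dynamics of [1] are
$$u_{t+1}=\mathcal P_X(W_tu_t-\eta_tg_t),\qquad v_{t+1}=\mathcal P_Y(W_tv_t+\eta_tg'_t),\tag{2}$$
with the Doubling Trick rates $\eta_t=2^{-\lfloor\log_2t\rfloor/2}$ and the selections
$$g_t\in\partial_w\phi\times\partial_D\phi,\qquad g'_t\in\partial_\mu\phi\times\partial_z\phi\qquad\text{at }(u_t,v_t).\tag{3}$$

**Remark III.1 (Blockwise selections can stall):** Take $\phi=\sum_{i=1}^N\max\{w^i,D^i\}$ with all variables in $[-1,1]$. At the origin, zero is the least-norm element of both $\partial_w\phi$ and $\partial_D\phi$. With this selection, (2) stays at the origin and has evaluation error $N$. Hence [1, Thm. IV.6] must be read with jointly selected subgradients, which is what its proof uses. The distinction disappears for differentiable $\phi$. •

### B. The oracle model

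To isolate the cost of (3) from that of communication, take $N=1$ and let the four sets be unit balls. Let $p\ge q$ be the dimensions of the convex blocks and $p'\ge q'$ those of the concave blocks. We assume $p\ge1$, and the other dimensions may be zero. A function $\phi$ is *admissible* if it is convex-concave and 1-Lipschitz on the product $\Omega$ of the four open balls of radius $2$.

At each point of $\Omega$, a *block oracle* returns the value of $\phi$ and one element of each partial subdifferential. The *least-norm oracle* returns the elements of least norm. A deterministic method chooses its queries in $\Omega$, and its output in $X\times Y$, as arbitrary functions of the earlier answers.

We denote by $\mathsf T(\epsilon)$ the least number of calls with which such a method guarantees evaluation error at most $\epsilon$, for every admissible function and every block oracle.

## IV. Complexity analysis

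Here we bound $\mathsf T(\epsilon)$ from below. Section IV-A treats very large $q$ by a simple construction. Section IV-B introduces the main adversary and describes functions compatible with its answers. Section IV-C selects one of them whose minimum the method has missed, and Section IV-D combines the results.

All our hard functions have the form $\phi(u,v)=f(u)$ and are accessed through the least-norm oracle, so we omit $v$. Given a method with fewer than $T$ calls, we remove repeated queries, query its output, and add further queries if necessary. We may therefore assume that it queries exactly $T$ distinct points $u^1,\dots,u^T$, one of which is its output.

### A. Lower bound for very large blocks

The first result repeats the stall of Remark III.1 at $M$ successive levels, in the manner of Nemirovski's bound for parallel methods [17]. Its proof is in the Appendix.

**Lemma IV.1 (Successive plateaus):** *Let $M\ge2$ be an integer with $q>128M^3\ln(qM)$ and $q\ge1$. Every deterministic method with fewer than $M\lfloor q/2\rfloor$ calls has error at least $1/(2\sqrt M)$ on some admissible function.*

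This argument cannot give more than about $q^{4/3}$ calls. To go further, we keep many slopes undecided at the same time.

### B. An adversary with decoy slopes

Fix positive integers $n,M$ and a number $\rho\in(0,1/2]$ such that
$$M+n\le p,\qquad n\le q,\qquad \rho^2\ge400\max\Big\{\frac1M,\frac{\ln(nM)}n\Big\}.\tag{4}$$
Define
$$h=\Big\lfloor\frac{n\ln(1/\rho)}{4\ln(nM)}\Big\rfloor,\qquad T=\Big\lfloor\frac{hM}{36}\Big\rfloor,\qquad\theta=\frac1{8nM},\qquad\omega=\frac1{2\sqrt M}.$$
Condition (4) gives $M\ge1600$ and $1\le h\le n/8$. Consequently,
$$\frac{nM\ln(1/\rho)}{576\ln(nM)}\le T\le nM.\tag{5}$$
We single out coordinates $(s,x)\in\mathbb R^M\times\mathbb R^n$ in the larger block and $y\in\mathbb R^n$ in the smaller one. Vectors written as $(s,x,y)$ are padded with zeros.

For a nonempty compact convex $P\subseteq\mathbb B^n$ and $x\in\mathbb R^n$, define a level $\lambda(P,x)$ as follows. If $\langle\cdot,x\rangle$ is constant on $P$, the level is that constant. Otherwise, it is the number $\lambda$ with $m_P\{\alpha:\langle\alpha,x\rangle>\lambda\}=\theta$. The *trim* and the *slice* of $P$ by $x$ are
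$$P^-=\{\alpha\in P:\langle\alpha,x\rangle\le\lambda(P,x)\},\qquad P^0=\{\alpha\in P:\langle\alpha,x\rangle=\lambda(P,x)\}.$$
The next estimate is also proved in the Appendix.

**Lemma IV.2 (Size of trims and slices):** *One has $m_P(P^-)\ge1-\theta$, $\dim P^0\ge\dim P-1$, and $V(P^0)\ge(\theta/n)V(P)$.*

The adversary maintains a forest. Each node $\nu$ has a label $i(\nu)\in\{1,\dots,M\}$ and two compact convex sets $P_\nu,Q_\nu\subseteq\mathbb B^n$. We write $P_\nu^{\rm in},Q_\nu^{\rm in}$ for these sets at the creation of the node. Their centroids $a_\nu,b_\nu$ are the *decoys* of $\nu$, and they never change. Initially there is one root for each label, with both sets equal to $\mathbb B^n$ and both decoys equal to zero.

On receiving the query $u^r$, with coordinates $s^r,x^r,y^r$, the adversary proceeds as follows.

1. It computes
$$\ell_r=\max_\nu\big\{s^r_{i(\nu)}+\lambda(P_\nu,x^r)+\lambda(Q_\nu,y^r)\big\}$$
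and picks a node attaining the maximum.
2. It gives that node a child with the same label. We name the child $r$. Its sets $P_r,Q_r$ are the slices of the parent's sets by $x^r,y^r$, respectively.
3. For every older node, including the parent, it replaces the two sets by their trims by $x^r,y^r$, respectively.
4. It announces the value $\ell_r+\omega\|u^r\|^2$ and the two blocks of
$$G^r=(e_{i(r)},a_r,b_r)+2\omega u^r,$$
where $e_i$ is the $i$th coordinate vector of $\mathbb R^M$.

**Lemma IV.3 (Invariants of the forest):** *After each of the $T$ calls, every node $\nu$ has the following properties. Statements (i) and (iii) also hold for $Q_\nu$ and $b_\nu$.*

*(i) $m_{P_\nu^{\rm in}}(P_\nu)\ge7/8$ and $a_\nu\in P_\nu$.*

*(ii) For every query $u^j$ made so far and all $\alpha\in P_\nu$, $\beta\in Q_\nu$,*
$$s^j_{i(\nu)}+\langle\alpha,x^j\rangle+\langle\beta,y^j\rangle\le\ell_j,$$
*with equality if $\nu$ is the node $j$.*

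*(iii) If $\nu$ has depth $k$, then $\dim P_\nu^{\rm in}\ge n-k$ and $V(P_\nu^{\rm in})\ge(nM)^{-2k}$.*

*Proof.* Each set is trimmed at most $T$ times, and $(1-\theta)^T\ge1-T\theta\ge7/8$. If $a_\nu\notin P_\nu$, some closed halfspace contains $a_\nu$ and misses $P_\nu$. By (G1), its measure in $P_\nu^{\rm in}$ is at least $1/e>1/8$, a contradiction. This proves (i).

At call $j$, the trims enforce the inequality in (ii) for the older nodes, and the slices enforce equality for the new one. Afterwards sets only shrink. A new node has its parent's label and subsets of its parent's sets, so it inherits all earlier inequalities. This proves (ii).

By (i) and Lemma IV.2, passing from the initial set of a parent to that of its child lowers the dimension by at most one. It multiplies $V$ by at least $7\theta/(8n)\ge(nM)^{-2}$. Induction on the depth gives (iii). ∎

From now on, $P_r,Q_r$ denote the sets after the last call. Define
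$$\begin{aligned}
\widehat P_r&=\{\alpha\in P_r:\langle\alpha-a_r,\ a_r+2\omega x^r\rangle\ge0\},\\
\widehat Q_r&=\{\beta\in Q_r:\langle\beta-b_r,\ b_r+2\omega y^r\rangle\ge0\}.
\end{aligned}$$
These sets contain $a_r$ and $b_r$, respectively. By (G1) and Lemma IV.3(i),
$$m_{P_r^{\rm in}}(\widehat P_r)\ge\frac1e-\frac18>\frac15,\tag{6}$$
and likewise for $\widehat Q_r$. Let $\psi_r(u)=\omega(\|u\|^2-\|u-u^r\|^2)$. This function is affine, with gradient $2\omega u^r$.

**Lemma IV.4 (Functions compatible with the answers):** *For any choice of $\alpha_r\in\widehat P_r$ and $\beta_r\in\widehat Q_r$, $r=1,\dots,T$, the function*
$$f(u)=\max_{r\le T}\Big\{\psi_r(u)+s_{i(r)}+\max\big\{\langle a_r,x\rangle+\langle\beta_r,y\rangle,\ \langle\alpha_r,x\rangle+\langle b_r,y\rangle\big\}\Big\}\tag{7}$$
*is convex and 2-Lipschitz. Its least-norm oracle returns exactly the announced answers.*

*Proof.* The function is a maximum of affine functions with gradients of norm at most $\sqrt3+6\omega\le2$.

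Evaluate (7) at $u^j$. Since the decoys belong to the final sets, Lemma IV.3(ii) applies to every affine piece. The two pieces with $r=j$ equal $\ell_j+\omega\|u^j\|^2$. A piece with $r\ne j$ is smaller by at least $\omega\|u^j-u^r\|^2>0$. Thus the announced value is correct, and $\partial f(u^j)$ is the segment joining
$$G^j+(0,0,\beta_j-b_j)\qquad\text{and}\qquad G^j+(0,\alpha_j-a_j,0).$$
The projection of this segment on the larger block starts at the corresponding block of $G^j$ and has direction $(0,\alpha_j-a_j)$. The inner product of this starting point and this direction is $\langle a_j+2\omega x^j,\alpha_j-a_j\rangle\ge0$. Hence the starting point is the element of least norm. The same reasoning, with $\beta_j\in\widehat Q_j$, applies to the smaller block. ∎

### C. Hiding the minimizer

We now choose the undecided slopes so that all pieces of (7) are low at one common point.

**Proposition IV.5 (Error after $T$ calls):** *Under (4), every deterministic method with fewer than $T$ calls has error at least $1/(2\sqrt M)$ on some admissible function.*

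*Proof.* Run the adversary, halving its answers before passing them to the method. By Lemma IV.4, it suffices to find a function $f$ of the form (7) on which the output has error at least $1/\sqrt M$. The admissible function is then $f/2$.

Call a label *heavy* if at least $h$ of the nodes $1,\dots,T$ carry it, and *light* otherwise. There are at most $T/h\le M/36$ heavy labels.

A node $r$ with a light label has depth at most $h-1$. By Lemma IV.3(iii) and (6), the set $\widehat P_r$ has dimension $k\ge7n/8$, and
$$V(\widehat P_r)\ge\tfrac15(nM)^{-2(h-1)}\ge(nM)^{-2h}\ge\rho^{n/2}\ge\rho^k.$$
Therefore (G3) yields
$$\mathbb E\max_{\alpha\in\widehat P_r}\langle\alpha,\gamma\rangle\ge\rho\sqrt{7/(4\pi)}\ge0.7\rho.$$
This maximum is a 1-Lipschitz function of $\gamma$, because $\widehat P_r\subseteq\mathbb B^n$. The same holds for $\widehat Q_r$. Consider the inequalities
$$\max_{\alpha\in\widehat P_r}\langle\alpha,\gamma\rangle\ge0.6\rho,\qquad\max_{\beta\in\widehat Q_r}\langle\beta,\gamma\rangle\ge0.6\rho\qquad(i(r)\text{ light}),\tag{8}$$
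$$\langle a_r,\gamma\rangle\ge-0.1\rho,\qquad\langle b_r,\gamma\rangle\ge-0.1\rho\qquad(r\le T).\tag{9}$$
There are at most $4T\le4nM$ of them. By (G4) and (4), each fails with probability at most $e^{-n\rho^2/200}\le(nM)^{-2}$. Also, $\Pr\{\|\gamma\|>2\}\le1/4$ by Markov's inequality. We can thus fix a vector $\gamma$ with $\|\gamma\|\le2$ that satisfies (8) and (9).

If $i(r)$ is light, let $\alpha_r,\beta_r$ attain the maxima in (8). Otherwise, let $\alpha_r=a_r$ and $\beta_r=b_r$. Put $\tau=6/(\rho\sqrt M)$ and define $u^\circ=(s^\circ,-\tau\gamma,-\tau\gamma)$, where $s_i^\circ=-0.7\tau\rho$ for heavy labels and $s_i^\circ=0$ for light ones. Then $\|s^\circ\|^2\le0.49$ and $\|\tau\gamma\|^2\le0.36$, so $u^\circ\in X$.

Apart from the term $\psi_r$, the value at $u^\circ$ of a piece with a light label is at most $-0.6\tau\rho+0.1\tau\rho$. For a heavy label it is at most $-0.7\tau\rho+0.2\tau\rho$. Both bounds equal $-3/\sqrt M$. Since $\psi_r(u^\circ)\le2\omega=1/\sqrt M$, we obtain
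$$f(u^\circ)\le-2/\sqrt M.$$

Finally, let $u^j\in X$ be the output. Apply Lemma IV.3(ii) to the roots with $\alpha=\beta=0$, which is allowed by part (i). This gives
$$f(u^j)\ge\ell_j\ge\max_is_i^j\ge-1/\sqrt M,$$
where the last step uses $\|s^j\|\le1$. Hence $f(u^j)-\min_Xf\ge1/\sqrt M$. ∎

### D. Lower bound for deterministic methods

**Theorem IV.6 (Cost of blockwise subgradients):** *Let $0<\epsilon\le10^{-2}$ and $K=\min\{p,\epsilon^{-2}\}$. A deterministic method that guarantees evaluation error at most $\epsilon$ with the least-norm oracle needs at least*
$$cK\Big(1+\frac q{\ln(2+qK)}\Big)\tag{10}$$
*calls. If $q\ge K^\kappa$ for some $\kappa>0$, it needs at least $c_\kappa\,qK$ calls, where $c_\kappa>0$ depends only on $\kappa$.*

*Proof.* We first recall the classical bound $cK$ [7]. One call is clearly necessary, so assume $K\ge2$ and put $T_0=\lfloor K/2\rfloor$. At call $r$, pick an unused coordinate of the larger block with largest absolute value at the query. Let $\chi_r$ be that coordinate function, signed to be nonnegative there. For $\delta>0$, the function $\max_{r\le T_0}(\chi_r-r\delta)$ agrees near the $r$th query with the maximum of its first $r$ terms, which determines the answer. It is at least $-T_0\delta$ at all queries, and its minimum is at most $-1/\sqrt{T_0}$. For small $\delta$ the error exceeds $\epsilon$.

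In view of this bound, we may assume $q\ge C\ln(2+qK)$ for the first claim and $q\ge C_\kappa$ for the second, with constants as large as needed. In particular $K\ge10^4$. Set $M=\lfloor K/5\rfloor$ and $n=\lfloor q/2\rfloor$. Then $M+n\le p$ and $1/(2\sqrt M)>\epsilon$.

For the first claim, (4) holds with $\rho=1/2$. Proposition IV.5 and (5) give (10).

For the second claim, suppose first that $q\ge K^4$. Then $M^3\le q^{3/4}$, so Lemma IV.1 applies for large $q$ and gives $cqK$. Otherwise $K^\kappa\le q\le K^4$, and we take $\rho=\min\{n,M\}^{-1/4}$. In this case,
$$\rho^2M\ge\sqrt M,\qquad\rho^2n\ge\sqrt n,\qquad\min\{n,M\}\ge q^{1/4}/10,\qquad nM\le q^{1+1/\kappa}.$$
For $q\ge C_\kappa$, these inequalities imply (4) and bound $\ln(1/\rho)/\ln(nM)$ below by a positive constant depending only on $\kappa$. Proposition IV.5 and (5) complete the proof. ∎

## V. Applications to the dynamics with Laplacian averaging

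We now show that (2) converges with any block oracle once the evaluation points are chosen suitably. Its cost then nearly matches Theorem IV.6.

### A. Recovering joint subgradients

For a set $X$, let $X^+$ be the set of points at distance less than $1$ from it. Part (i) below is the standard random perturbation. Part (ii) is a finite version of lexicographic differentiation.

**Lemma V.1 (Joint subgradients from a block oracle):** *Let $X$ be convex with diameter at most $R$, where $R\ge1$. Let $f$ be convex and 1-Lipschitz on $X^+$, with two blocks of which the smaller has dimension $q\ge1$. For $u\in X$ and $\xi\in(0,1]$, any block oracle yields a $\xi$-subgradient at $u$ on $X$, of norm at most $2$,*

*(i) almost surely, with one call at a random point;*

*(ii) deterministically, with $1+q\lceil\log_2(8R\sqrt q/\xi)\rceil$ calls.*

*Proof.* By the Lipschitz property, every $g\in\partial f(\tilde u)$ is a $2\|\tilde u-u\|$-subgradient at $u$.

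For (i), draw $\tilde u$ uniformly from the ball of radius $\xi/2$ around $u$. Almost surely $f$ is differentiable at $\tilde u$, and then the oracle must return its gradient.

For (ii), let $e_1,\dots,e_q$ be the coordinate vectors of the smaller block. Put $\zeta=\xi/(4R\sqrt q)$, $k=\lceil\log_2(2/\zeta)\rceil$, $u_0=u$ and $r_1=\xi/8$. For $j=1,\dots,q$, consider $\varphi_j(s)=f(u_{j-1}+se_j)$. We maintain intervals $I$ and $J$, initially $[-r_j,r_j]$ and $[-1,1]$, such that all subgradients of $\varphi_j$ at interior points of $I$ lie in $J$.

A call at the midpoint of $I$ gives one such subgradient, which splits $J$ in two. By monotonicity, the lower part is valid for the left half of $I$ and the upper part for the right half. Keep the shorter part of $J$ and the corresponding half of $I$. After $k$ calls, the slope interval $J_j$ has length at most $\zeta$, and $I$ has half-length $l_j=2^{-k}r_j$. Let $u_j$ be the point corresponding to the midpoint of $I$, and set $r_{j+1}=\zeta l_j/8$.

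The point $\tilde u=u_q$ satisfies $\|\tilde u-u\|\le\xi/4$ and $\|\tilde u-u_j\|\le2r_{j+1}=\zeta l_j/4$. The two difference quotients of $f$ at $u_j$ with increments $\pm l_j$ along $e_j$ lie in $J_j$. Those at $\tilde u$ are therefore within $\zeta/2$ of $J_j$. It follows that all subgradients at $\tilde u$ of the restriction of $f$ to the direction $e_j$ lie in an interval of length $2\zeta$.

Call the oracle at $\tilde u$ and stack the two returned vectors into $\hat g$. The larger block of $\hat g$ extends to some $g\in\partial f(\tilde u)$. Each remaining coordinate of $\hat g$ differs from that of $g$ by at most $2\zeta$. Hence $\|\hat g-g\|\le\xi/(2R)$. Since $g$ is a $(\xi/2)$-subgradient at $u$ of norm at most $1$, the vector $\hat g$ has the required properties. ∎

If $q=0$, one call at $u$ already returns a subgradient.

### B. Convergence and optimality

**Proposition V.2 (Convergence under arbitrary block oracles):** *Consider the network of Section II-C. Let $X$ and $Y$ lie in centered balls of radius $R/2$, with $R\ge1$. Assume that $\phi(\cdot,v)$ is convex and 1-Lipschitz on $X^+$ for each $v\in Y$, and that $\phi(u,\cdot)$ is concave and 1-Lipschitz on $Y^+$ for each $u\in X$. Start (2) in $X\times Y$. Obtain $g_t$ and $-g_t'$ by applying Lemma V.1, with $\xi=\eta_t$, to $\phi(\cdot,v_t)$ and $-\phi(u_t,\cdot)$.*

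*Then the averages $(u^{\rm av},v^{\rm av})$ of the first $T$ iterates have evaluation error $O(1/\sqrt T)$. Their projections onto the agreement subspaces have gap $O(1/\sqrt T)$. The constants depend only on $R$ and $C_u$. In the randomized case, the bounds hold almost surely.*

*Proof.* The map $W_t$ is nonexpansive and fixes the agreement subspace, so $\|W_tu_t-u_t\|\le2\Delta_t$. For $u\in X_a$, nonexpansiveness of the projection gives
$$\|u_{t+1}-u\|^2\le\|u_t-u\|^2-2\eta_t\langle g_t,W_tu_t-u\rangle+4\eta_t^2.$$
Combining this with the $\eta_t$-subgradient inequality, we get
$$\phi(u_t,v_t)-\phi(u,v_t)\le\frac{\|u_t-u\|^2-\|u_{t+1}-u\|^2}{2\eta_t}+3\eta_t+4\Delta_t.$$
The rates are nonincreasing and satisfy $t^{-1/2}\le\eta_t\le\sqrt2\,t^{-1/2}$. The first terms on the right therefore sum to at most $R^2/(2\eta_T)\le R^2\sqrt T/2$. By (1), the others sum to $O(\sqrt T)$.

Add the analogous inequality for $v\in Y_a$ and apply Jensen's inequality. Uniformly in $u\in X_a$ and $v\in Y_a$,
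$$\phi(u^{\rm av},v)-\phi(u,v^{\rm av})\le O(1/\sqrt T).$$
The agreement projections of $u^{\rm av}$ and $v^{\rm av}$ lie in $X_a$ and $Y_a$. By (1), they are within $O(1/\sqrt T)$ of these averages. Both claims now follow from the Lipschitz property. ∎

We return to the model of Section III-B. The notation $\widetilde\Theta$ hides powers of $\Lambda=\ln((2+q+q')/\epsilon)$.

**Corollary V.3 (Deterministic and randomized complexity):** *Let $0<\epsilon\le10^{-2}$.*

*(i) In all dimensions, $\mathsf T(\epsilon)\le C(1+(q+q')\Lambda)\epsilon^{-2}$, and a randomized method succeeds almost surely with $C\epsilon^{-2}$ calls. If $p,p'\ge\epsilon^{-2}$, then*
$$\mathsf T(\epsilon)=\widetilde\Theta\big((1+q+q')\,\epsilon^{-2}\big).$$

*(ii) For minimization ($p'=0$) and all $p\ge q\ge1$,*
$$\mathsf T(\epsilon)=\widetilde\Theta\big(q\min\{p,\epsilon^{-2}\}\big).$$
*A randomized method succeeds almost surely with $C\min\{p\ln(1/\epsilon),\epsilon^{-2}\}$ calls.*

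*(iii) For minimization with $p=q$ and $\epsilon=q^{-1/2}$, one has $cq^2\le\mathsf T(\epsilon)\le Cq^2\ln q$.*

*Proof.* The lower bounds follow from Theorem IV.6, applied also to the concave variable in (i). The upper bounds involving $\epsilon^{-2}$, and that in (iii), follow from Lemma V.1 and Proposition V.2 with $N=1$.

For the remaining bounds in (ii), run the center-of-gravity method with $(\epsilon/2)$-subgradients $g_t$. If $g_t=0$, the current point is accurate enough. Otherwise, discard the points $u$ with $\langle g_t,u-u_t\rangle>0$. Let $u^*$ be a minimizer. By (G1), within $Cp\ln(1/\epsilon)$ steps some point $u$ of $u^*+(\epsilon/6)(X-u^*)$ is discarded. At that step, $f(u_t)\le f(u)+\epsilon/2\le f(u^*)+\epsilon$. We output the iterate of least value, at the cost of one more call per step. ∎

**Remark V.4 (Comparison with function values):** A method may ignore the subgradients. Part (iii) therefore gives a deterministic lower bound of order $d^2$ for derivative-free minimization over a product of two balls in $\mathbb R^d$, where $d=2q$. Since $O(d^2\ln^2d)$ values suffice at this accuracy [10], the $d$ additional numbers in each answer save at most a factor of order $\ln^2d$. •

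**Remark V.5 (Local implementation):** For the separable Lagrangians of [1, Sec. V], agent $i$ can apply Lemma V.1 to its own term $f^i+\langle z^i,g^i\rangle$, divided by its Lipschitz constant. This requires no communication. The relevant $q$ is then the smaller of the dimensions of its private and shared variables. The deterministic routine uses $O(q\ln(2Rq/\xi))$ additional bits of precision, so the randomized one is preferable in practice. •

## VI. Conclusions and ideas for future work

We have shown that selecting subgradients separately for two convex blocks multiplies the deterministic oracle complexity by the dimension of the smaller block, up to logarithms. No deterministic use of these subgradients and of function values achieves a dimension-free rate. A small random perturbation of the evaluation points removes the factor, also over time-varying networks.

Several questions remain. One is the logarithmic gap in Corollary V.3(iii). Another is the complexity of saddle-point problems in which one side has dimension below $\epsilon^{-2}$, where our bounds need not match. It would also be useful to know how few random bits restore the dimension-free rate.

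## References

[1] D. Mateos-Núñez and J. Cortés, "Distributed saddle-point subgradient algorithms with Laplacian averaging," arXiv:1510.05169.

[2] A. Nedić and A. Ozdaglar, "Subgradient methods for saddle-point problems," *J. Optim. Theory Appl.*, vol. 142, pp. 205–228, 2009.

[3] P. Tseng, "Convergence of a block coordinate descent method for nondifferentiable minimization," *J. Optim. Theory Appl.*, vol. 109, pp. 475–494, 2001.

[4] K. A. Khan and Y. Yuan, "Constructing a subgradient from directional derivatives for functions of two variables," *J. Nonsmooth Anal. Optim.*, vol. 1, 2020.

[5] Yu. Nesterov, "Lexicographic differentiation of nonsmooth functions," *Math. Program.*, vol. 104, pp. 669–700, 2005.

[6] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, vol. 22, pp. 674–701, 2012.

[7] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

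[8] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization," in *Conf. on Learning Theory*, 2023.

[9] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, and A. Gasnikov, "Complexity of multiblock convex-concave saddle-point problems with general smooth coupling," arXiv:2610.12656.

[10] V. Yu. Protasov, "Algorithms for approximate calculation of the minimum of a convex function from its values," *Math. Notes*, vol. 59, pp. 69–74, 1996.

[11] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values," preprint, 2026.

[12] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov, "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

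[14] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, pp. 1257–1261, 1960.

[15] S. Artstein-Avidan, A. Giannopoulos, and V. D. Milman, *Asymptotic Geometric Analysis, Part I*. American Mathematical Society, 2015.

[16] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.

[17] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, pp. 451–463, 1994.

## Appendix

*Proof of Lemma IV.1.* Let $x$ consist of $q$ coordinates of the larger block, and let $y$ be the smaller block. Put $\delta=M^{-3/2}/2$ and divide the queries into $M$ stages of $\lfloor q/2\rfloor$ calls. Unit vectors $a_k,b_k$ will be chosen at the end of stage $k$. Define $f_0=-\infty$ and
$$f_k(u)=\max_{j\le k}\big\{\max\{\langle a_j,x\rangle,\langle b_j,y\rangle\}-j\delta\big\}.$$
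During stage $k$, answer according to $f_{k-1}$ if $f_{k-1}(u)>-k\delta$. Otherwise, return the value $-k\delta$ and zero vectors.

After the stage, choose $a_k$ orthogonal to $a_1,\dots,a_{k-1}$ and to the $x$-parts of the queries of that stage. Require also that $\langle a_k,x\rangle<\delta$ at all earlier queries. Such a vector exists. Indeed, the orthogonality conditions leave a subspace of dimension at least $q/2-M\ge q/4$. Since $\|x\|\le2$, (G4) shows that a random unit vector in this subspace violates a given inequality with probability at most $e^{-q\delta^2/32}<1/(qM)$. There are fewer than $qM$ inequalities. Choose $b_k$ in the same way, using the $y$-parts.

At a query of stage $k$, both affine pieces of index $k$ equal $-k\delta$, and all later pieces are strictly smaller. If $f_{k-1}(u)>-k\delta$, then $f_M=f_{k-1}$ near $u$. Otherwise, $f_M(u)=-k\delta$, and both $(a_k,0)$ and $(0,b_k)$ are subgradients. In that case zero lies in both partial subdifferentials. Thus all answers are those of the least-norm oracle of the 1-Lipschitz function $f_M$.

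Every answered value is at least $-M\delta=-1/(2\sqrt M)$. At the feasible point with $x=-M^{-1/2}\sum_ja_j$, $y=-M^{-1/2}\sum_jb_j$ and all other coordinates zero, we have $f_M\le-1/\sqrt M$. ∎

*Proof of Lemma IV.2.* If $\langle\cdot,x\rangle$ is constant on $P$, then $P^-=P^0=P$ and the claims are immediate. Otherwise, let $k=\dim P\ge1$. By definition, $m_P(P^-)=1-\theta$. The slicing hyperplane meets the relative interior of $P$, so $\dim P^0=k-1$.

By (G2), on at least one side of this hyperplane all parallel sections have volume at most $\operatorname{vol}_{k-1}(P^0)$. That side has width at most $2$ and volume at least $\theta\operatorname{vol}_k(P)$. Hence
$$\operatorname{vol}_{k-1}(P^0)\ge\frac\theta2\operatorname{vol}_k(P).$$
Moreover,
$$\frac{\operatorname{vol}_k(\mathbb B^k)}{\operatorname{vol}_{k-1}(\mathbb B^{k-1})}=\int_{-1}^1(1-s^2)^{(k-1)/2}\,ds\ge\int_{-1}^1(1-|s|)^{k-1}\,ds=\frac2k.$$
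Together these give $V(P^0)\ge(\theta/k)V(P)\ge(\theta/n)V(P)$. ∎
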